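\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\J}{\mathbb J}
\newcommand{\Ns}{\mathcal N}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\Err}{\mathcal E}
\newcommand{\T}{\bar{\mathcal T}}
\newcommand{\gap}{\mathrm{gap}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Minimax-Optimal Multi-Agent Offline Reinforcement Learning\\ and the Price of Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Offline Multi-Agent Reinforcement Learning (MARL) can be made scalable by letting each agent learn from a dataset that records only its own neighborhood. Zamboni, Brunetti and Restelli analyzed such a scheme, SCAM-FQI. Their bound is linear in the number $N$ of agents and involves a concentrability coefficient that is exponential in $N$. Its bias term also vanishes with the number of iterations, which we show to be impossible.
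In this work, we determine the minimax loss of learning from local datasets up to universal constants, with no logarithmic gap. It is attained by independent Fitted Q-Iteration (FQI) with a shifted Poisson loss. The statistical error grows as $\sqrt N$ and needs only local coverage, whereas least squares can be worse by a factor $\sqrt N$. The bias is a mixed norm of conditional mutual informations, in which each piece of unshared information is weighted by the coverage of a view that contains it. The lower bounds hold on every information-sharing graph, even for a learner that pools all local datasets and deploys a centralized policy.
\end{abstract}

\section{Introduction}

Offline Reinforcement Learning (RL) replaces interaction with logged data. In a large team, neither the logs nor the policies can be expected to span the joint state-action space. Zamboni, Brunetti and Restelli~\cite{zbr} therefore proposed SCAM-FQI, in which each agent runs FQI~\cite{ernst} on its own action and on the states it receives through a graph. Let $H=1/(1-\gamma)$, let $V$ bound the return of the team, and let $C$ be the joint concentrability coefficient. For $K$ iterations and $n$ samples per agent, their main theorem bounds the loss by
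\begin{equation}\label{eq:old}
2H\gamma^{K-1}\big(\gamma V+\sqrt C\epsilon_r+\gamma H\sqrt C\epsilon_P\big)+2NH^2\Big(V\sqrt{22C\ln(|\F|KN/\delta)/n}+\sqrt{20\epsilon_{\rm INH}}\Big),
\end{equation}
where $\epsilon_r,\epsilon_P$ are the errors of the local models and $\epsilon_{\rm INH}$ is an inherent Bellman error. Other works study parts of this problem. For tabular independent Q-learning with rewards in $[0,1]$, Jin et al.~\cite{jin} obtain a bias of order $NH^3$ times a worst-case total variation distance. Chen and Peng~\cite{chenpeng} bound the error of value decomposition. Congeduti et al.~\cite{congeduti} bound the loss of one agent using an approximate local model by the squared horizon times the root of a worst-case KL divergence. Zhan et al.~\cite{zhan} avoid exponential coverage when learning equilibria with decoupled transitions and low interaction rank. For a single agent, Xi and Xie~\cite{xixie} show that the optimal statistical error scales as $HV/\sqrt n$, a rate attained by playing the FQI iterates in reverse order~\cite{scherrer}. Applied to each agent, this removes one factor $H$ from~\eqref{eq:old}, but it leaves the factor $N$ and does not address the bias.

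We show that the minimax loss is, up to universal constants,
\begin{equation}\label{eq:rate}
\min\Big\{V,\;\; V\sqrt{H\J}\;+\;HV\sqrt{NC_0\log|\F|/n}\;+\;HN\sqrt{C_0\,\epsilon_{\rm INH}}\Big\}.
\end{equation}
Here $C_0$ is a local coefficient, at most $C/2^{N-1}$ when every agent has at least two actions, and $\J$ is a coverage-weighted Conditional Mutual Information (CMI). The upper bound (Theorem~\ref{thm:main}) requires no communication during training, and Theorem~\ref{thm:minimax} shows that each of the three terms is necessary. The horizon dependence of the middle term is the known single-agent one. The contributions are the information term, the dependence on $N$ and on coverage, and their joint optimality.

\medskip\noindent\textbf{Notation.}~~We write $\Delta(\mathcal X)$ for the distributions on a finite set $\mathcal X$, and $\|f\|_\nu^2=\E_\nu f^2$. The Hellinger distance is $\mathsf h(p,q)=(\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2)^{1/2}$. It is a metric and satisfies $\mathsf h^2\le\mathrm{KL}\le\chi^2$. Information is measured in nats.

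\section{Problem Setting}

We consider a finite cooperative \textbf{Markov Game}~\cite{littman} with agents $\Ns=\{1,\dots,N\}$, states $\mathcal S=\times_i\mathcal S_i$, actions $\mathcal A=\times_i\mathcal A_i$, discount $\gamma\in(0,1)$ and initial distribution $\mu$. A pair $(s,a)$ generates a next state $s'$ and rewards $r_i\ge0$ with $\sum_ir_i\le R$. Rewards may be random, with finite support. We set $V=HR$. A policy is a sequence of maps $\pi_t:\mathcal S\to\Delta(\mathcal A)$, and its value is $V^\pi_\mu=\E^\pi\sum_t\gamma^t\sum_ir_{i,t}$. Its \emph{loss} is $V_\mu^\star-V^\pi_\mu$, where $V_\mu^\star$ is the centralized optimum.

An information-sharing graph gives agent $i$ the observation $x_i=s_{\Ns_i}$, where $i\in\Ns_i$. The agent has a finite class $\F_i$ of functions of $z_i=(x_i,a_i)$. We fix $B\in[V/N,V]$ such that $r_i\le(1-\gamma)B$ and all functions in $\F_i$ take values in $[0,B]$. The setting of~\cite{zbr} is $B=V$, while individual rewards in $[0,1]$ correspond to $B=H$ and $V=NH$. For a data distribution $\nu\in\Delta(\mathcal S\times\mathcal A)$, the \emph{regression target}, the \emph{local Bellman operator} and the \emph{inherent Bellman error} are
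\[
y_i^f=r_i+\gamma\max_{a_i'}f(x_i',a_i'),\qquad \T^if(z_i)=\E_\nu[y_i^f\mid z_i],\qquad \epsilon_i=\max_{g\in\F_i}\min_{f\in\F_i}\|f-\T^ig\|_\nu^2 .
\]
This $\epsilon_i$ is at most the min--max quantity used in~\cite{zbr}. The errors of the local models are
\[
\epsilon_r=\sum_i\E_\nu\big|\E[r_i|s,a]-\E_\nu[r_i|z_i]\big|,\qquad
\epsilon_P=\sum_i\E_\nu\big\|\Pr(x_i'=\cdot\,|s,a)-{\Pr}_\nu(x_i'=\cdot\,|z_i)\big\|_1 .
\]

To describe what agent $i$ does not see, we use a \emph{chain of views} $z_i=z_i^0,z_i^1,\dots,z_i^{L_i}$. These are functions of $(s,a)$, each determined by the next, and the last one must determine the law of every target $y_i^f$, $f\in\F_i$, given $(s,a)$. The pair $z_i,(s,a)$ is always a chain. Growing neighborhoods give another. Each view has a \emph{coverage} and, for $\ell\ge1$, an \emph{information increment}:
\[
C_{i,\ell}=\sup_{\pi,t,u}\frac{\Pr^\pi(z^\ell_{i,t}=u)}{\nu(z_i^\ell=u)},\qquad
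\I_{i,\ell}=\max_{f\in\F_i}\I_\nu\big(y_i^f;z_i^\ell\mid z_i^{\ell-1}\big).
\]
We use $0/0=0$ and assume that all $C_{i,\ell}$ are finite. The joint coefficient $C$ is the coverage of the view $(s,a)$. This is the standard per-step notion~\cite{chenjiang}, which the proof in~\cite{zbr} uses for its change of measure. Finally, we define the \emph{weighted unshared information}
\begin{equation}\label{eq:J}
\iota_i=\sum_{\ell=1}^{L_i}\sqrt{C_{i,\ell}\,\I_{i,\ell}},\qquad \J=\sum_{i\in\Ns}\iota_i^2 .
\end{equation}
Chains enter only the analysis, so our guarantees hold for the best choice of them.

\section{Towards Optimal Scalable Offline MARL}

We first explain why the bias in~\eqref{eq:old} must be corrected. Take one state, two agents with actions $\pm1$, uniform $\nu$, and $r_1=r_2=R(1+\theta a_1a_2)/4$ with $\theta=\pm1$. Then $C=4$, and the class containing only the constant $V/4$ has no inherent error. Hence~\eqref{eq:old} tends to zero as $K=n\to\infty$. However, independent local datasets have the same law for both signs, the optimal value is $V$, and every policy has value $V/2$ on average over $\theta$. For one of the signs, the loss is thus at least $V/2$ with probability at least $1/2$. The bias is incurred at every iteration, and the unrolling in~\cite{zbr} counts it only once. Below we find its true size and sharpen the other terms.

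\paragraph{Data Collection:} The dataset $\D_i$ consists of $n_i$ independent tuples $(x_i,a_i,r_i,x_i')$, each generated from $(s,a)\sim\nu$. In this section, datasets of different agents may be arbitrarily dependent.

\paragraph{Offline Iteration:} Let $\lambda=V/N$ and define the \emph{shifted Poisson loss} $\mathcal L(u,y)=u-(y+\lambda)\ln(u+\lambda)$. Starting from any $\hat q_i^0\in\F_i$, agent $i$ computes, for $k=1,\dots,K$,
\begin{equation}\label{eq:alg}
\hat q_i^k\in\argmin_{f\in\F_i}\sum_{\D_i}\mathcal L\Big(f(x_i,a_i),\;r_i+\gamma\max_{a_i'}\hat q_i^{k-1}(x_i',a_i')\Big).
\end{equation}
Under the output policy $\hat\pi$, agent $i$ is greedy at time $t$ for $\hat q_i^{\max\{K-t,1\}}(x_i,\cdot)$. We write $\pi^K$ for the stationary policy that always uses the first decision rule of $\hat\pi$. The reverse order is due to Scherrer and Lesner~\cite{scherrer}. Logarithmic losses were used to obtain small-cost bounds in~\cite{fk,ayoub}. They help here because nonnegative local values that sum to at most $V$ are small on average. The shift $\lambda$ lets us keep measuring misspecification by the squared error.

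\paragraph{Convergence Guarantees:} We begin by converting information into a one-step bias. The variance-sensitive comparison of means below is of the kind used in~\cite{wang}.

\begin{lemma}\label{lem:info}
Fix $i$ and $f\in\F_i$, and let $m(s,a)$ and $\sigma^2(s,a)$ be the mean and variance of $y_i^f$ given $(s,a)$. There is a function $h\ge0$ such that $|m-\T^if|\le2h\sigma+Bh^2$ at every reachable pair, and $\E^\pi h(s_t,a_t)^2\le\iota_i^2$ for all $\pi$ and $t$.
\end{lemma}
\begin{proof}
Let $p^\ell$ be the law of $y_i^f$ given $z_i^\ell$ under $\nu$. Put $p=p^{L_i}$, $q=p^0$ and $h=\mathsf h(p,q)$. At reachable pairs these are well defined, $p$ is the law of the target given $(s,a)$, and $q$ has mean $\T^if$. Multiply the identity
\begin{equation}\label{eq:sqrt}
q-p=2\sqrt p\,(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2
\end{equation}
by $y-m\in[-B,B]$ and sum over the values $y$ of the target. Cauchy--Schwarz gives the first claim.

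Next, $\mathsf h(p^\ell,p^{\ell-1})$ is a function of $z_i^\ell$. Its second moment at time $t$ under $\pi$ is therefore at most $C_{i,\ell}\,\E_\nu\mathrm{KL}(p^\ell\|p^{\ell-1})\le C_{i,\ell}\I_{i,\ell}$. Since $h\le\sum_\ell\mathsf h(p^\ell,p^{\ell-1})$, Minkowski's inequality gives the second claim.
\end{proof}

We now propagate the errors. The difficulty is that the learned values may sum to $NB$ at some states, although the return is at most $V$. We therefore bound their expected sum, their total variance and the accumulated error in terms of one another. For one agent, total-variance arguments appear in~\cite{azar} and, with Bellman residuals, in~\cite{xixie}. Define
\[
\tau=\gamma^K\max\Big\{V,\Big\|\sum_i\hat q_i^0\Big\|_\infty\Big\}\le\gamma^KNB,\qquad
\mathrm{Bias}=\min\Big\{18\sqrt{HBV\J},\;2HC(\epsilon_r+B\epsilon_P)\Big\},
\]
where the second entry of the minimum is omitted if $C=\infty$.

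\begin{lemma}\label{lem:prop}
Let $\hat q_i^0,\dots,\hat q_i^K\in\F_i$ be arbitrary, and set
\[
e_i^k=\sqrt{\hat q_i^k+\lambda}-\sqrt{\T^i\hat q_i^{k-1}+\lambda},\qquad S=\sum_iC_{i,0}\max_{1\le k\le K}\|e_i^k\|_\nu^2 .
\]
Then $V^\star_\mu-V^{\hat\pi}_\mu\le2\tau+\mathrm{Bias}+18H\sqrt{VS}$. The loss of $\pi^K$ is at most $H$ times this bound.
\end{lemma}
\begin{proof}
Along a trajectory, define for $t\le K$
\[
f_{i,t}=\hat q_i^{K-t}(z_{i,t}),\quad v_{i,t}=\max_{a_i}\hat q_i^{K-t}(x_{i,t},a_i),\quad \gap_{i,t}=v_{i,t}-f_{i,t}\ge0,\quad W_t=\sum_iv_{i,t}.
\]
For $t<K$, let $m_{i,t}$ and $\sigma_{i,t}^2$ be the mean and variance of $y_{i,t}=r_{i,t}+\gamma v_{i,t+1}$ given $(s_t,a_t)$. Put
\[
\Err=\sup_\pi\sum_{t<K}\gamma^t\,\E^\pi\sum_i|f_{i,t}-m_{i,t}|<\infty,\qquad M=V+\tau+\Err .
\]

\emph{(a) Values.} Since $\E^\pi m_{i,t}=\E^\pi[r_{i,t}+\gamma v_{i,t+1}]$, telescoping gives, for every $\pi$ and $u\le K$,
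\begin{equation}\label{eq:tel}
\gamma^u\E^\pi W_u=\sum_{t=u}^{K-1}\gamma^t\,\E^\pi\sum_i\big(r_{i,t}+\gap_{i,t}+f_{i,t}-m_{i,t}\big)+\gamma^K\E^\pi W_K .
\end{equation}
The last term lies in $[0,\tau]$, as does the discounted reward from time $K$ on. Under $\hat\pi$ the gaps in~\eqref{eq:tel} vanish. Taking $u=0$, we get $V_\mu^\star\le\E W_0+\Err+\tau$ and $V_\mu^{\hat\pi}\ge\E W_0-\Err-\tau$. Moreover, $W_u$ depends only on $s_u$, so in~\eqref{eq:tel} we may switch from $\pi$ to $\hat\pi$ at time $u$. Thus
\begin{equation}\label{eq:W}
V_\mu^\star-V_\mu^{\hat\pi}\le2\Err+2\tau,\qquad \gamma^u\E^\pi W_u\le M\quad\text{for all }\pi\text{ and }u\le K.
\end{equation}

\emph{(b) Variances.} All of $y_{i,t},v_{i,t},m_{i,t}$ lie in $[0,B]$. Hence
\[
y_{i,t}^2\le\gamma v_{i,t+1}^2+2Br_{i,t},\qquad v_{i,t}^2-m_{i,t}^2\le2B\big(\gap_{i,t}+|f_{i,t}-m_{i,t}|\big).
\]
Insert these in $\E^\pi\sigma_{i,t}^2=\E^\pi[y_{i,t}^2-m_{i,t}^2]$, telescope the squares, and use $\sum_iv_{i,K}^2\le BW_K$. By~\eqref{eq:tel} with $u=0$ and by~\eqref{eq:W},
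\begin{align*}
\sum_{t<K}\gamma^t\E^\pi\sum_i\sigma_{i,t}^2
&\le2B\Big(\gamma^K\E^\pi W_K+\sum_{t<K}\gamma^t\E^\pi\sum_i(r_{i,t}+\gap_{i,t})+\Err\Big)\\
&\le2B(\E W_0+2\Err)\le6BM .
\end{align*}

\emph{(c) Bias.} Let $g_{i,t}=\T^i\hat q_i^{K-t-1}(z_{i,t})$. Lemma~\ref{lem:info}, step (b) and Cauchy--Schwarz over agents, times and trajectories give
\[
\sum_{t<K}\gamma^t\E^\pi\sum_i|g_{i,t}-m_{i,t}|\le2\sqrt{H\J}\sqrt{6BM}+BH\J .
\]
A direct change of measure bounds the same sum by $HC(\epsilon_r+B\epsilon_P)$.

\emph{(d) Regression error.} Write $e_{i,t}=e_i^{K-t}(z_{i,t})$, so that $\E^\pi\sum_ie_{i,t}^2\le S$. Identity~\eqref{eq:sqrt} gives $|f_{i,t}-g_{i,t}|\le2|e_{i,t}|\sqrt{f_{i,t}+\lambda}+e_{i,t}^2$. By~\eqref{eq:W} and $N\lambda=V$, we have $\gamma^t\E^\pi\sum_i(f_{i,t}+\lambda)\le2M$. Cauchy--Schwarz and $\sum_t\gamma^{t/2}\le2H$ then yield
\[
\sum_{t<K}\gamma^t\E^\pi\sum_i|f_{i,t}-g_{i,t}|\le\sum_{t<K}\Big(2\sqrt{2M\gamma^tS}+\gamma^tS\Big)\le4H\sqrt{2MS}+HS .
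\]

\emph{(e) Conclusion.} Adding (c) and (d), we obtain $\Err\le b+6\xi\sqrt{VM}+V\xi^2$ for both of the choices
\[
(b,\xi)=\big(0,\ \sqrt{HB\J/V}+H\sqrt{S/V}\big),\qquad (b,\xi)=\big(HC(\epsilon_r+B\epsilon_P),\ H\sqrt{S/V}\big).
\]
It suffices to show that the loss is at most $2\tau+2b+18V\xi$. The loss never exceeds $V$, so we may assume $\tau+b<V/2$ and $\xi<1/18$. Then $M\le\frac32V+\frac13\sqrt{VM}+\frac1{324}V$, which forces $M\le2V$. Consequently $\Err\le b+(6\sqrt2+\frac1{18})V\xi\le b+9V\xi$, and~\eqref{eq:W} proves the claim for $\hat\pi$.

Finally, let $\mu'$ be the normalized discounted state occupancy of $\pi^K$. The first action of $\hat\pi$ at $s$ is $\pi^K(s)$, so $Q^\star(s,\pi^K(s))\ge V^{\hat\pi}(s)$. The performance difference identity gives
\[
V_\mu^\star-V_\mu^{\pi^K}=H\,\E_{s\sim\mu'}\big[V^\star(s)-Q^\star(s,\pi^K(s))\big]\le H\big(V_{\mu'}^\star-V_{\mu'}^{\hat\pi}\big).
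\]
Every law of $(s_t,a_t)$ reachable from $\mu'$ is a mixture of such laws reachable from $\mu$. No coverage coefficient increases, so the first claim applies to $\mu'$.
\end{proof}

It remains to control $S$. We use the exponential-moment method for likelihood estimators~\cite{zhang}, with a convexity argument in place of a union bound over agents.

\begin{lemma}[Shifted Poisson Generalization Bound]\label{lem:reg}
With probability at least $1-\delta$, the iterates~\eqref{eq:alg} satisfy
\[
S\le16B\sum_i\frac{C_{i,0}\ln(|\F_i|^2/\delta)}{n_i}+\frac{19}{\lambda}\sum_iC_{i,0}\,\epsilon_i .
\]
\end{lemma}
\begin{proof}
Fix $i$. For each $g\in\F_i$, fix $g^\circ\in\F_i$ with $\|g^\circ-\T^ig\|_\nu^2\le\epsilon_i$. For a pair $f,g\in\F_i$, write
\[
F=f+\lambda,\quad F^\circ=g^\circ+\lambda,\quad D=\T^ig-g^\circ,\quad u=\sqrt F-\sqrt{F^\circ},\quad \rho=\sqrt{F/F^\circ}.
\]
On one sample, let
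\[
X=\frac{\mathcal L(g^\circ(z_i),y_i^g)-\mathcal L(f(z_i),y_i^g)}{4B}=\frac{F^\circ-F}{4B}+\frac{y_i^g+\lambda}{2B}\ln\rho .
\]
The coefficient of $\ln\rho$ lies in $[0,1]$, and $\rho^w\le1+w(\rho-1)$ for $w\in[0,1]$. Therefore
\[
\E[e^X\mid z_i]\le e^{(F^\circ-F)/4B}\Big(1+\frac{F^\circ(\rho-1)}{2B}+\frac{D(\rho-1)}{2B}\Big)\le e^{-u^2/4B}+\frac{e^{1/4}|Du|}{2B\sqrt\lambda}.
\]
The second step uses $1+w\le e^w$, $|F-F^\circ|\le B$, and $\rho-1=u/\sqrt{F^\circ}$ with $F^\circ\ge\lambda$. Since $u^2\le|F-F^\circ|\le B$, we have $e^{-u^2/4B}\le1-7u^2/(32B)$. By the AM--GM inequality, $e^{1/4}|Du|/\sqrt\lambda\le\frac3{16}u^2+\frac94D^2/\lambda$. Averaging over $z_i$ gives
\[
\E e^X\le e^{-\Phi(f,g)},\qquad \Phi(f,g)=\frac{\|u\|_\nu^2-9\epsilon_i/\lambda}{8B}.
\]
Thus $\exp\{\sum_{\D_i}X+n_i\Phi(f,g)\}$ has mean at most one for each fixed pair. For the pairs $(f,g)=(\hat q_i^k,\hat q_i^{k-1})$, the minimization in~\eqref{eq:alg} ensures $\sum_{\D_i}X\ge0$. Summing over all pairs, we find that $Z_i=n_i\max_k\Phi(\hat q_i^k,\hat q_i^{k-1})$ satisfies $\E e^{Z_i}\le|\F_i|^2$. Since $(\sqrt{F^\circ}-\sqrt{F^\circ+D})^2\le D^2/(4\lambda)$, we also have
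\[
\max_k\|e_i^k\|_\nu^2\le2\Big(\frac{8BZ_i}{n_i}+\frac{9\epsilon_i}\lambda\Big)+\frac{\epsilon_i}{2\lambda}\le\frac{16BZ_i}{n_i}+\frac{19\epsilon_i}\lambda .
\]
Let $w_i$ be proportional to $C_{i,0}/n_i$, with $\sum_iw_i=1$. By convexity, $\E\exp\{\sum_iw_i(Z_i-\ln|\F_i|^2)\}\le1$. Markov's inequality gives $\sum_iw_iZ_i\le\sum_iw_i\ln(|\F_i|^2/\delta)$ with probability at least $1-\delta$, and the claim follows.
\end{proof}

Substituting Lemma~\ref{lem:reg} into Lemma~\ref{lem:prop}, with $V/\lambda=N$, proves the main result.

\begin{theorem}[Convergence Guarantees]\label{thm:main}
Fix $K\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, iteration~\eqref{eq:alg} satisfies
\begin{align*}
V_\mu^\star-V_\mu^{\hat\pi}\le{}&2\tau+\min\Big\{18\sqrt{HBV\J},\;2HC(\epsilon_r+B\epsilon_P)\Big\}\\
&+72H\sqrt{BV\sum_i\frac{C_{i,0}\ln(|\F_i|^2/\delta)}{n_i}}+79H\sqrt{N\sum_iC_{i,0}\,\epsilon_i}\,.
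\end{align*}
On the same event, the loss of the stationary policy $\pi^K$ is at most $H$ times the right-hand side.
\end{theorem}

For $B=V$ and equal parameters across agents, the statistical term improves on that of~\eqref{eq:old} in three ways. $(i)$ The factor $N$ becomes $\sqrt N$, and $\ln(KN)$ disappears. $(ii)$ Joint coverage becomes local coverage, which always satisfies
\begin{equation}\label{eq:local}
C_{i,0}\le C\Big/\prod_{j\ne i}|\mathcal A_j| .
\end{equation}
Indeed, a policy may play any joint action at time $t$, so $\nu(s,a)\ge\Pr^\pi(s_t=s)/C$ for every $a$. Summing over the pairs consistent with $z_i$ proves~\eqref{eq:local}. $(iii)$ For $\hat\pi$, the factor $H^2$ becomes $H$, as it does for a single agent. The first two gains also hold for the stationary output. The last term of~\eqref{eq:old} lacks a factor $\sqrt C$ that the lemmas of~\cite{zbr} produce; Theorem~\ref{thm:minimax} shows that the local factor in our last term cannot be dropped.

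The assumption in~\cite{zbr} is written for discounted occupancies $d^\pi$, and one may define all our coefficients that way. Since $\gamma^t\Pr^\pi(s_t,a_t)\le Hd^\pi(s_t,a_t)$, steps (c) and (d) then hold with $H\J$ and $HS$ in place of $\gamma^t\J$ and $\gamma^tS$. The bound for $\hat\pi$ follows with $K\J$ in place of $\J$, and with $K\sqrt H$ in place of $H$ in the last two terms.

\paragraph{The Role of Information in the Bias.} In~\cite{zbr}, the CMI bounds the error of one regression and comes in addition to $\epsilon_r$ and $\epsilon_P$. In Theorem~\ref{thm:main} it accounts for the whole cost of decentralization. Take $B=V$ and the chain $z_i,(s,a)$, and let $\I=\sum_i\I_{i,1}$. The bias is then at most $18V\sqrt{HC\I}$. A change of measure followed by Pinsker's inequality would give order $HCV\sqrt{N\I}$, which is larger by a factor $\sqrt{NHC}$. Longer chains can remove joint coverage entirely. For example, if $C_{i,\ell}\le c^{\ell+1}$ and $\I_{i,\ell}\le\bar I(4c)^{-\ell}$, then $\iota_i\le\sqrt{c\bar I}$. With individual rewards in $[0,1]$, the bias per agent is then at most $18H^{3/2}\sqrt{c\bar I}$, whatever the size of the team.

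\section{Theoretical Corroboration: Matching Lower Bounds}

We now show that the mixed norm~\eqref{eq:J} is the right measure of unshared information, and that the other terms are necessary too. Throughout this section $B=V$ and the datasets are independent.

Fix $N\ge2$, $\gamma\in[1/2,1)$ and any graph. For each agent, fix sets $\{i\}=U_{i,0}\subsetneq\dots\subsetneq U_{i,L_i}=\Ns$ and use the views $z_i^\ell=(s_{\Ns_i\cup U_{i,\ell}},a_{U_{i,\ell}})$. Fix coverage budgets with $c_1\ge12$ and $c_{m+1}\ge2c_m$. Actual coefficients grow in this way: by the proof of~\eqref{eq:local}, adding a binary action to a view at least doubles its coverage. Finally, fix budgets $I_{i,\ell}\ge0$ and $\epsilon\ge0$, and integers $n,d\ge1$. Let $\mathfrak M$ be the set of instances (game, $\mu$, $\nu$ and classes) with
\[
C_{i,\ell}\le c_{|U_{i,\ell}|},\qquad \I_{i,\ell}\le I_{i,\ell},\qquad|\F_i|\le2^d,\qquad\epsilon_i\le\epsilon,
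\]
and put $\bar\iota_i=\sum_{\ell\ge1}\sqrt{c_{|U_{i,\ell}|}I_{i,\ell}}$ and $J=\sum_i\bar\iota_i^{\,2}$. A \emph{learner} receives these parameters, the spaces, the classes and all $N$ datasets of size $n$. It may return any centralized policy.

\begin{theorem}[Minimax Loss]\label{thm:minimax}
Up to universal constant factors,
\[
\inf_{\text{\rm learner}}\ \sup_{\mathfrak M}\ \E\big[V_\mu^\star-V_\mu^{\pi}\big]\;\asymp\;\min\Big\{V,\;V\sqrt{HJ}+HV\sqrt{Nc_1d/n}+HN\sqrt{c_1\epsilon}\Big\},
\]
where $\pi$ is the output of the learner.
\end{theorem}
\begin{proof}
For the upper bound, take $K$ large in Theorem~\ref{thm:main} and integrate over $\delta$. For the lower bound, it suffices to treat each of the three terms separately, truncated at $V$. In all constructions the actions are $\pm1$ and every agent's state is a copy of one common state, so the graph is irrelevant. Joint states with unequal copies are never visited or sampled. Rewards and function values that we do not specify are zero.

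\medskip\emph{(a) Information.} Assume $J>0$, and put $p_j=\bar\iota_j^{\,2}/J$ and $\alpha=\frac13\min\{1,\sqrt{HJ}\}$. For each $j$ with $p_j>0$, create a state $(j,0)$ of initial probability $p_j$ and absorbing states $(j,\pm)$. Agent $j$ earns $R$ in $(j,+)$. The distribution $\nu$ gives each of these three states mass $p_j/3$, and draws the action from the following law $\nu_j$.

Order the agents so that every $U_{j,\ell}$ is a prefix. Let $b_1=1$ and $b_m=c_m/12$ for $m\ge2$, so that $b_{m+1}\ge2b_m$. The first action, $a_j$, is uniform. As long as all previous actions agree, the $m$-th agrees with them with probability $b_{m-1}/b_m$. After the first disagreement, the remaining actions are independent and uniform. The first $m$ actions thus agree with probability $1/b_m$.

We claim that any prescription of $m$ actions has probability at least $3/c_m$. Suppose first that $a_j$ is not prescribed. With probability at least $1/2$ the second agent disagrees with $j$, and given this event the actions other than $a_j$ are uniform. This gives probability at least $2^{-m-1}\ge3/c_m$. Suppose now that $a_j$ is prescribed, and let $k$ be the length of the longest prefix prescribed to equal $a_j$. If $k=m$, the probability is $1/(2b_m)$. Otherwise, placing the first disagreement at position $k+1$ shows that it is at least $2^{-(m-k)}/(4b_k)\ge1/(4b_m)$. Both are at least $3/c_m$. Since each state of component $j$ has probability at most $p_j$ at every time, the coverage budgets hold.

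Let $\chi_{j,\ell}$ indicate that all agents in $U_{j,\ell}$ agree, and define
\[
\zeta_{j,\ell}=\chi_{j,\ell}-\E_{\nu_j}[\chi_{j,\ell}\mid a_{U_{j,\ell-1}}],\qquad
\alpha_{j,\ell}=\frac{\alpha}{\bar\iota_j}\sqrt{c_{|U_{j,\ell}|}I_{j,\ell}},\qquad
\phi_j=\sum_{\ell\ge1}\alpha_{j,\ell}\zeta_{j,\ell}.
\]
The $\zeta_{j,\ell}$ are martingale differences with $|\zeta_{j,\ell}|\le1$ and $\E_{\nu_j}\zeta_{j,\ell}^2\le12/c_{|U_{j,\ell}|}$. Each is at least $1/2$ when all agents agree. Hence $|\phi_j|\le\alpha$, $\max\phi_j\ge\alpha/2$ and $\min\phi_j\le0$. For an unknown sign $\theta$, let $(j,0)$ loop with probability $\gamma$ and move to $(j,\pm)$ with probability $(1-\gamma)(1\pm\theta\phi_j(a))/2$.

Both $\nu_j$ and $\phi_j$ are invariant under $a\mapsto-a$, so $\E_{\nu_j}[\phi_j\mid a_i]=\E_{\nu_j}\phi_j=0$ for every $i$. The law of the datasets therefore does not depend on $\theta$. Let $\F_j$ contain one function, equal to $V$ at $(j,+)$ and to $\gamma V/(2+2\gamma)$ at $(j,0)$. It is a fixed point of $\T^j$, so $\epsilon_j=0$.

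Given the current state, the target of agent $j$ is random only at $(j,0)$. There, passing from view $\ell-1$ to view $\ell$ changes the conditional mean of $\phi_j$ from some $\varphi\in[-\frac13,\frac13]$ to $\varphi+\alpha_{j,\ell}\zeta_{j,\ell}$. The $\chi^2$ divergence between the two next-state laws is $\alpha_{j,\ell}^2\zeta_{j,\ell}^2/(H(1-\varphi^2))$. Hence
\[
\I_{j,\ell}\le\frac{p_j}3\cdot\frac{4\alpha_{j,\ell}^2}{3H}\cdot\frac{12}{c_{|U_{j,\ell}|}}=\frac{16\alpha^2}{3HJ}\,I_{j,\ell}\le I_{j,\ell},
\]
and both instances belong to $\mathfrak M$. The value of a policy is
\[
\frac V2\sum_jp_j\sum_{t\ge0}(1-\gamma)\gamma^{2t+1}\big(1+\theta\,\E_{a\sim\pi_t(j,0)}\phi_j(a)\big).
\]
Its average over $\theta$ is $\gamma V/(2+2\gamma)$, while the average optimal value is at least $1+\alpha/4$ times this number. For one sign, the expected loss is at least $\alpha V/24$.

\medskip\emph{(b) Hidden labels.} The next two constructions hide the reachable states among unreachable ones, a device used in~\cite{foster}; part (c) is a multi-agent relative of the hidden-variance instance of~\cite{xixie}. States carry labels in $\{1,\dots,T\}$. A uniformly random subset $\Lambda$, containing a fixed fraction of the labels, is \emph{live}. The other labels are \emph{decoys}. Labels in the data distribution are uniform, whereas labels of initial states and of next states are uniform on $\Lambda$.

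Consider all the datasets together with one further uniform live label, at which the learned policy will be tested. We can first draw everything except the labels, including whether each label is live, and then fill in the labels independently. There are at most $2Nn+1$ of them, so they are distinct with probability $1-o(1)$ as $T\to\infty$. Given this event, the symmetry of $\Lambda$ makes them a uniform tuple of distinct labels, whatever was drawn first. Up to $o(1)$ in total variation, the labels are thus independent noise and can be deleted.

\medskip\emph{(c) Sampling.} Let $\beta=\frac1{27}\min\{1,H\sqrt{Nc_1d/n}\}$, and let half of the labels be live. There are $Nd$ components $(j,m)$, with $j\in\Ns$ and $1\le m\le d$, and each has an independent uniform sign $\theta_{jm}$. A component has $T$ labeled states and two absorbing states $\pm$. Only agent $j$ is rewarded in it, and it earns $R$ in the state $+$. Write $w=\theta_{jm}a_j$.
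\begin{itemize}
\item A live state pays $R\cdot\mathrm{Ber}(\frac{1+\beta w}2)$ and moves to a uniform live state of its component.
\item With probability $\frac12$, a decoy pays $R\cdot\mathrm{Ber}(\frac{1-2\beta w}2)$ and moves to a uniform live state of its component. Otherwise it pays $R/2$ and \emph{exits}: it moves to $+$ with probability $\frac{1+\beta}2+\frac{2\beta w}{\gamma H}\in[\frac14,\frac34]$, and to $-$ with the remaining probability.
\end{itemize}
The initial state is uniform on all live states. The distribution $\nu$ spreads mass $4/c_1$ uniformly over all labeled states, puts the rest on one extra absorbing state, and draws uniform actions. A view containing $k$ actions has coverage $2^{k-1}c_1\le c_k$.

Put $v=(1+\beta)V/2$. For $\vartheta\in\{\pm1\}^d$, let $f_\vartheta$ equal $R(1+\beta\vartheta_ma_j)/2+\gamma v$ on the labeled states of component $(j,m)$, and $V$ on its state $+$. These $2^d$ functions form $\F_j$. Each has maximum $v$ over actions at those labeled states, so all give the same target. Its mean is $R(1+\beta w)/2+\gamma v$ at a live state. At a decoy it is
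\[
\tfrac12\big(\tfrac R2-R\beta w+\gamma v\big)+\tfrac12\big(\tfrac R2+\gamma v+2R\beta w\big),
\]
which is the same number. Hence $\epsilon_j=0$. The law of each target depends only on $z_j$, so all information increments vanish.

The loss equals $V\beta\Pr(a_j\ne\theta_{jm})$, where $(j,m)$ is uniform, $t$ has probability $(1-\gamma)\gamma^t$, and $a$ is drawn from $\pi_t$ at a uniform live state of the component. By (b), we may regard $a_j$ as a test of $\theta_{jm}$ based on unlabeled data. Flipping $\theta_{jm}$ does not change the law of $\D_i$ for $i\ne j$, because $a_j$ is uniform and unrecorded there. In $\D_j$, a sample from this component remains among its labeled states with reward $R$ with probability $\frac12\cdot\frac{1+\beta w}2+\frac14\cdot\frac{1-2\beta w}2=\frac38$, and likewise with reward $0$. So only exits are informative. A sample is an exit from this component with probability $1/(c_1Nd)$. The KL divergence caused by the flip is therefore at most
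\[
\frac n{c_1Nd}\cdot\frac{16}3\Big(\frac{4\beta}{\gamma H}\Big)^2\le\frac{1024}{3\cdot27^2}<\frac12 .
\]
By Pinsker's inequality, every test errs with probability at least $1/4$. The expected loss is at least $V\beta(\frac14-o(1))$.

\medskip\emph{(d) Inherent error.} Let $\kappa=\lfloor c_1/2\rfloor$ and $\beta=\min\{1,2N\sqrt{(\kappa-1)\epsilon}/R\}$. The states are the labels, a fraction $1/\kappa$ of them is live, and $\nu$ is uniform over states and actions. A view containing $k$ actions has coverage $2^k\kappa\le c_k$. Let $\psi=1$ on live states and $\psi=-1/(\kappa-1)$ on decoys, so that $\E_\nu\psi=0$ and $\E_\nu\psi^2=1/(\kappa-1)$. For a uniform sign $\theta$, agent $i$ earns $\frac RN\mathrm{Ber}(\frac{1+\beta\theta a_i\psi}2)$. Let $\F_i$ contain only the constant $V/(2N)$. All information increments vanish, and $\epsilon_i=R^2\beta^2/(4N^2(\kappa-1))\le\epsilon$.

Since $\E_\nu\psi=0$, the unlabeled data are independent of $\theta$. As in (c), the loss is $V\beta\Pr(a_i\ne\theta)$ for a uniform agent $i$, so its expectation is at least $V\beta(\frac12-o(1))$. Finally, $\kappa-1\ge c_1/4$ gives $V\beta\ge\min\{V,HN\sqrt{c_1\epsilon}\}$.
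\end{proof}

The optimal dependence on $N$ cannot be reached by a better analysis of least squares. The following instance adapts the rare-context example of Foster and Krishnamurthy~\cite{fk}.

\begin{proposition}\label{prop:ls}
Let $\gamma\ge1/2$ and $n\ge N^2H^2$. There is an instance with $|\F_i|=2$, $C_{i,0}\le4$ and $\J=\epsilon_i=0$ on which least-squares SCAM-FQI has expected loss at least $NHV/(44\sqrt n)$. This holds for every $K\ge1$, with either the stationary or the reverse-order output.
\end{proposition}
\begin{proof}
We keep the conventions of the previous proof and set $\eta=\gamma V/(4\sqrt n)\le R/N$. The initial state $0$ is absorbing, and agent $i$ earns $\eta\mathbf 1\{a_i=1\}$ there. Each state $j\in\Ns$ moves to one of two absorbing states $(j,\pm)$ with equal probability, and agent $j$ earns $R$ in $(j,+)$. The data have uniform actions, mass $1/n$ on each state $j$, and the remaining mass, which is at least $1/2$, on state $0$. Let $\F_i=\{f^+,f^-\}$, where
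\[
f^\pm(0,a_i)=\eta\mathbf 1\{a_i=\pm1\}+\gamma H\eta,\quad f^\pm((i,+),\cdot)=V,\quad f^+(i,\cdot)=\gamma V/2,\quad f^-(i,\cdot)=\gamma V .
\]
Both functions give the same target. Its law depends only on $z_i$ and its mean is $f^+$, so $\J=\epsilon_i=0$.

With probability $\frac12(1-1/n)^{n-1}\ge1/(2e)$, the dataset $\D_i$ contains exactly one sample at state $i$ and that sample moves to $(i,+)$. The total squared error of $f^+$ is then $\gamma^2V^2/4$, while that of $f^-$ is at most $n\eta^2=\gamma^2V^2/16$. Every regression returns $f^-$, and agent $i$ loses $H\eta$. The expected loss of the team is at least $NH\eta/(2e)\ge NHV/(44\sqrt n)$.
\end{proof}

\paragraph{Comments on the Theoretical Corroboration.} Construction (a) explains the form of~\eqref{eq:J}. The increments along one chain can all favor the same joint action, so their square roots add. Different agents compete for one reward budget, so their contributions add in squares. The construction applies even to the complete graph, because sharing states does not reveal the other agents' actions. Since the lower bounds allow a central learner, no exchange of messages during training can improve the worst-case loss by more than a constant factor. On the instance of Proposition~\ref{prop:ls}, iteration~\eqref{eq:alg} has expected loss $O(HV\sqrt{N/n})$ for large $K$, so least squares is worse by a factor of order at least $\sqrt N$.

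\section{Conclusions}

We determined the minimax loss of offline MARL from local datasets, jointly in the number of agents, the horizon, the coverage, the sample size, the class size, the inherent error and the unshared information. Independent FQI attains it with a shifted Poisson loss and a reverse-order policy. Compared with the guarantee of~\cite{zbr}, the bias is corrected and made sharp, the statistical error falls from $N$ to $\sqrt N$, and its coverage coefficient is exponentially smaller.

\paragraph{Comments on Practical Applicability.} Each agent needs to know $V/N$, to store its $K$ iterates and to share a clock with the others. The stationary output avoids the last two requirements at the cost of a factor $H$ in the bound. The analysis assumes nonnegative rewards, finite classes, exact minimization, independent samples within each dataset, and coverage of all policies on the chosen views. The lower bounds are proved for $B=V$ and an unknown initial distribution, and parts (c) and (d) use random rewards and large state spaces. Better rates may hold for small tabular problems. We have not evaluated the method empirically.

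\end{document}
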